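# BROADCAST DEPTH SETS THE PRICE OF A READ: A TIGHT READ HIERARCHY FOR EVERY NUMBER OF KV GENERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer that shares keys and values across layers has a *read depth* $\rho$, the number of layers that search the whole context afresh, and a *broadcast depth* $\beta$, the number of key–value generations that these layers search. One extra read is known to be worth polynomial size. However, as soon as two generations are allowed, the known exponent decays exponentially in $\rho$. We remove this dependence. For all $2\le\beta\le\rho$ we give a task on $n$ tokens that $\beta$ generations and $\rho+1$ reads solve at logarithmic size, whereas $\beta$ generations and $\rho$ reads need read bandwidth $10^{-3}(n/3\rho)^{1/\beta}$, even for an exponentially small advantage on uniform inputs. We determine the bandwidth of this task up to an absolute constant, and the separation persists when $\rho$ is polynomial in $n$. Sliding windows and generated tokens are covered as well: they divide $n$ in the bound by one plus their total extent. The proof removes one generation at a time by Cauchy–Schwarz and ends in an XOR lemma for pointer chasing with no multiplicative loss in the number of rounds. It also proves the broadcast-hierarchy conjecture for layered path parity, with the optimal linear dependence on the fiber size.

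## 1 INTRODUCTION

In architectures that share a KV cache between layers (Brandon et al., 2024; Sun et al., 2024), the number of layers and the number of caches are separate design choices. The paper *Read depth and broadcast depth* (Anonymous, 2026), cited below as [RB], formalizes them as the read depth $\rho$ and the broadcast depth $\beta$. Its main result is a read hierarchy: some tasks are easy with $\rho+1$ reads and need polynomial bandwidth with $\rho$ reads.

That hierarchy comes in two strengths. With one generation, the missing read costs bandwidth linear in the prompt length [RB, Theorem 3.3]. With two or more, the bound is $n^{1/e_\rho}$, where $e_\rho$ grows like $8^\rho$ [RB, Theorem 3.2]. A second generation lets intermediate positions publish combinations of distant parts of the prompt, and this breaks the two-party argument behind the linear bound. Appendix I of [RB] asks for a hierarchy with several generations whose exponent is independent of $\rho$.

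We give such a hierarchy for every fixed number of generations. Its exponent is $1/\beta$, whatever the read depth.

**Contributions.** We work in the typed KV-sharing model of [RB], with all of its optional features (Section 2).

1. **The exponent depends on broadcast depth alone** (Theorem 3.1). With at most $\beta$ generations, dropping from $\rho+1$ reads to $\rho$ raises the read bandwidth of *chased path parity* from $O(\rho\log n)$ to $\Omega((n/\rho)^{1/\beta})$. For two generations this is $\Omega(\sqrt{n/\rho})$. The bound holds on average, and a construction matches it.
2. **Later computation does not replace an early read** (Theorem 3.2 and Corollary 3.3). A read that is missing below the second KV source cannot be recovered by any number of reads above it within the same bandwidth. A fixed architecture at logarithmic precision needs $\Omega(n/\log^\beta n)$ generated tokens to recover it.
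3. **An XOR lemma for many rounds** (Lemma 3.4). Two players who are one round short have advantage $2^{-\Omega(N)}$ on the parity of $N$ pointer chases, even with $\Omega(m)$ bits per chase for tables of size $m$.
4. **The broadcast hierarchy for layered path parity** (Theorem 4.1). As a by-product, Conjecture 4.3 of [RB] holds, with $m/1000$ in place of $m^{\Omega(1)}/\mathrm{polylog}(n)$.

The saving comes from how the prompt length is spent. The argument of Chen et al. (2025), on which [RB] relies, needs a new and much longer block for every read. Ours needs a longer block only for every generation, and it counts all remaining reads at a single scale.

**Table 1:** Read hierarchies, for fixed $\rho$ and without sliding windows.

| Result | Generations allowed at read depth $\rho$ | Bandwidth needed | Generations used at read depth $\rho+1$ |
|---|---|---|---|
| [RB, Theorem 3.3] | $1$ | $\Omega(n)$ | $1$ |
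| [RB, Theorem 3.2] | any | $n^{2^{-\Theta(\rho)}}$ | $1$ |
| Theorem 3.1 | $\beta\ge2$ | $\Theta(n^{1/\beta})$ | $\beta$ |

**Related work.** Chen et al. (2025) proved that $L$ standard layers need size $n^{2^{-4L}}$ to compose $L$ functions. Ye et al. (2026) and Arunachalam et al. (2026) build on their communication model. We borrow their idea of blocks that shrink towards the end of the prompt. From [RB] we take the model, layered path parity, the quadratic retrieval head, and the confinement of windows to padding. Xie et al. (2026) prove a loop hierarchy for one frozen cache of input embeddings, and give upper bounds for caches that are refreshed before freezing.

Duplicating one party's input by Cauchy–Schwarz goes back to Babai et al. (1992). Round lower bounds for a single pointer chase are due to Nisan & Wigderson (1993), Yehudayoff (2020) and Mao et al. (2025). Like Mao et al., we use the density-restoring partition of Göös et al. (2017). Yu (2022) proves a general strong XOR lemma for $r$ rounds, also by tracking an exponentiated cost. It loses a factor $r^{O(r)}$, which Lemma 3.4 avoids for pointer chasing.

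## 2 THE MODEL AND THE TASK

The definitions in this section, apart from generated tokens and the task, are those of [RB]. Logarithms have base 2. A model with $L$ layers computes states $h_i^{(\ell)}$ of width $D$, where $h_i^{(0)}$ is a function of the position $i$ and its token. Token-wise maps are arbitrary and may depend on the position and on the task parameters.

**Definition 2.1 (Typed KV-sharing transformer).** Layer $\ell$ takes its queries from $h^{(\ell-1)}$. It may have *local attention* to the states $h^{(\ell-1)}$ in a window $(i-w,i]$. It may also have causal *global attention*, with $H$ heads of dimension $d$, whose keys, values and indexer keys are computed from the states of a *KV source* $\sigma(\ell)<\ell$. Global attention is dense, or is restricted to at most $k$ entries obtained by one of the following:

- (a) a fresh top-$k$ selection by an indexer score, possibly with a candidate pool selected by a second score;
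- (b) a re-selection inside the pool that an earlier layer of the same source produced at the same position;
- (c) reuse of the selection that an earlier layer of the same source made at the same position.

Our lower bounds allow four further features. An entry may depend on the source states of an aligned block of $c$ positions. A pool may consist of the top $K_{\rm blk}$ aligned blocks of $c'$ entries, ranked by their maximal score. One softmax may range over local and global items together. Token-wise maps may read the raw tokens of the window. Entries and pool blocks are visible only from their last position onwards. We write $c_{\max}$ for the largest number of positions that one of them spans, and define the *reach*
$$G:=L(w-1)+c_{\max}-1 .$$

**Definition 2.2 (Depths).** Dense layers and layers of type (a) are *fresh-read layers*. Their number is the *read depth*. The number of distinct KV sources is the *broadcast depth*.

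Every source is the source of some fresh-read layer, so broadcast depth never exceeds read depth.

**Definition 2.3 (Arithmetic and read bandwidth).** Stored quantities are $p$-bit numbers $x/2^f$, with integers $|x|<2^p$ and $0\le f\le p$. Scores, their exponentials and head outputs are rounded to the nearest such number. Softmax numerators and denominators are summed exactly, and ties in selections go to the later position. A dense layer has bandwidth
$$B_\ell=H(d+1)(4p+\lceil\log n\rceil+4).$$
A layer of type (a) has $B_\ell=k(\lceil\log n\rceil+2p+2cDp)$, plus $K_{\rm blk}(\lceil\log n\rceil+2p+2c'cDp)$ if it produces a pool. The *read bandwidth* $\mathrm{RB}(M)$ is the sum of $B_\ell$ over the fresh-read layers.

We charge each layer for its own parameters. [RB] charges the maxima over all layers, so our lower bounds also hold under that convention. A model has *logarithmic size* if $p=O(\log n)$ and the other parameters in $B_\ell$, together with $D$, are constants.

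A model may *generate $T\ge0$ tokens*. Token $i+1$ is then chosen, deterministically or by sampling, from $h_i^{(L)}$ for $n\le i<n+T$, and the answer is read from $h_{n+T}^{(L)}$. The case $T=0$ is one forward pass.

**Task.** *Chased path parity* $\mathsf{CPP}_{t,r}(m,a)$ has parameters $t\ge1$, $r\ge2$, $m\ge1000$ and $a\ge1$. For $0\le s\le t$ let
$$N_s:=2a\,m^{t-s},\qquad V_s:=[N_s].$$
The input has two parts.

- *Chases.* Each $u\in V_0$ has pointer tables $g_{u,1},\dots,g_{u,r-1}:[m]\to[m]$ and a bit table $g_{u,r}:[m]\to\{0,1\}$. Put $v_{u,0}=1$, $v_{u,j}=g_{u,j}(v_{u,j-1})$ and $b_0(u)=v_{u,r}$.
- *A forest.* For $1\le s\le t$ there is a map $f_s:V_{s-1}\to V_s$ whose fibers all have size $m$. Put $b_s(v)=\bigoplus_{f_s(u)=v}b_{s-1}(u)$.

The answer is $\bigoplus_{v\le a}b_t(v)$. In a *uniform input*, all tables and maps are independent and uniform.

The prompt has one token per entry. It lists a block with all tables of odd index $j$, a block with all tables of even index, blocks $E_0,\dots,E_{t-1}$, and a fixed last token. Block $E_s$ lists $f_{s+1}(u)$ for $u\in V_s$. Each block is followed by a gap of $a-1$ blanks. The tables take $rmN_0$ tokens and everything else at most $3N_0$, so
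$$2ar\,m^{t+1}\le n\le 3ar\,m^{t+1}.\tag{2.1}$$

## 3 BROADCAST DEPTH SETS THE EXPONENT OF THE READ HIERARCHY

The natural algorithm spends $r$ reads on the chases, and then one read and one new generation on each level of the forest. With that number of generations, none of these reads can be saved cheaply.

**Theorem 3.1 (Read hierarchy at every broadcast depth).** *Let $2\le\beta\le\rho$, $r=\rho-\beta+2$, $m\ge\max\{1000,r\}$ and $a\ge1$. Consider $\mathsf{CPP}_{\beta-1,r}(m,a)$, of length $n=\Theta(arm^\beta)$.*

*(a) A model with $\rho+1$ dense layers, broadcast depth $\beta$, no local attention, $H=1$, $d=3$, $D=O(1)$ and $p=4\lceil\log n\rceil$ computes it on every input.*

*(b) Let $M$ have broadcast depth at most $\beta$ and read depth at most $\rho$, and let it generate $T$ tokens, where $G+T<a$. If $M$ is correct on a uniform input with probability greater than $\frac12+2^{-am/500}$, then*
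$$\mathrm{RB}(M)>\frac m{1000}\ge\frac1{1000}\Big(\frac n{3ar}\Big)^{1/\beta}.$$

*(c) A model with $\rho$ dense layers, broadcast depth $\beta$, no local attention and read bandwidth $O(m+\rho\log n)$ computes it on every input.*

All implied constants are absolute. Hence the optimal bandwidth in (b) is $\Theta(m)$ whenever $\rho\log n\le m$. For one forward pass with $G=0$ we may take $a=1$, and the prompt has no blanks. Since $r\le\rho$, this gives the bound in the abstract.

Part (b) uses very little about the upper layers.

**Theorem 3.2 (Later reads do not replace an early one).** *Theorem 3.1(b) also holds for $M$ of arbitrary read depth in each of two cases:*

- *$M$ has broadcast depth less than $\beta$;*
- *$M$ has broadcast depth $\beta$, and fewer than $r$ fresh-read layers lie at or below its second-lowest KV source.*

*Proof idea.* The last position sees the prompt only through a short transcript of reads. Cut the prompt before $E_{t-1}$ and fix the contribution of each side to that transcript. By causality, the conditions on the left side do not involve $f_t$, so Cauchy–Schwarz removes them at the price of taking two independent copies of $f_t$. The conditions on the right side concern only the keys and values that $E_{t-1}$ publishes, and these were computed from older generations. We are left with the same kind of problem, with one level and one generation fewer. After $\beta-1$ steps only the lowest generation remains, and it is read in fewer than $r$ rounds. Lemma 3.4 then applies. Sections A to D give the full proof. □

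**Corollary 3.3.** *Fix $\beta\ge2$.*

*(i) (Polynomially many reads.) Fix $\delta>0$, and take $a=1$ and $m=\lceil\rho^{1+\delta}\rceil$ with $\rho$ large. Then $n=\Theta(\rho^{1+\beta+\beta\delta})$. At broadcast depth $\beta$ with $G=T=0$, read depth $\rho+1$ suffices with bandwidth $O(\rho\log\rho)$, while read depth $\rho$ needs $\Omega(\rho^{1+\delta})$.*

*(ii) (Generated tokens.) Fix an architecture of broadcast depth $\beta$ and read depth $\rho$, with $p=O(\log n)$ and arbitrary weights. On a family of instances that the model of Theorem 3.1(a) solves in one pass, it needs $\Omega(n/\log^\beta n)$ generated tokens to succeed with probability $2/3$.*

*Proof.* Part (i) is a substitution into Theorem 3.1. For (ii), we have $\mathrm{RB}(M)\le C\log n$ for a constant $C$. Take $m=\lceil2000C\log a\rceil$ and let $a$ grow. Then $n=\Theta(a\log^\beta a)$, so eventually $\log n\le2\log a$ and $\mathrm{RB}(M)\le m/1000$. Theorem 3.1(b) forces $T\ge a-G$. □

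When $\beta=\rho$, the hypothesis on broadcast depth is automatic. The theorem then covers every model of read depth $\rho$, with exponent $1/\rho$. When $\beta<\rho$, the hypothesis is needed for this task. With one more generation the even tables can publish two-step shortcuts, as in [RB, Proposition F.3], and the chases take only $\lfloor r/2\rfloor+1<r$ reads.

### 3.1 One round short: an exponentially small advantage

Give Alice the tables of odd index and Bob those of even index. In a *simultaneous round*, each sends a message that depends on their own tables and on the messages of earlier rounds. Message lengths are fixed in advance.

**Lemma 3.4 (XOR lemma for pointer chasing).** *Let $m\ge144$ and $r\ge2$, take any number of independent uniform chases, and let $S$ be a subset of them. Suppose that a protocol has $r-1$ simultaneous rounds and sends at most $C$ bits in total. Then every function $o\in[-1,1]$ of its transcript satisfies*
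$$\Big|\mathbb E\big[o\cdot(-1)^{\sum_{u\in S}b_0(u)}\big]\Big|\le2^{\,1-|S|+12(C+2r+2|S|)/m}.$$

*Proof idea.* We refine the transcript so that it pins $O(C+r+|S|)$ pointer entries, beyond those on the chased paths, and leaves the others unpredictable. A chase can gain a round only by landing on a pinned entry. Each entry belongs to one step of one chase, so it is charged once and not once per round. The remaining chases end at unpredictable addresses, and a high-moment estimate bounds the bias of their parity (Section C). □

## 4 EVERY LEVEL OF AGGREGATION NEEDS ITS OWN GENERATION

Layered path parity $\mathsf{LPP}_t$ of [RB], with fibers of size $m$, two roots and target $1$, is our task with $a=1$ and without the tables. The token of $u$ in $E_0$ carries the bit $b_0(u)$ directly, and in a uniform input these bits are independent and uniform. Conjecture 4.3 of [RB] predicts that $\beta$ generations need bandwidth $m^{\Omega(1)}/\mathrm{polylog}(n)$ for $\mathsf{LPP}_{\beta+1}$. That paper proves the case $\beta=1$.

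**Theorem 4.1 (Broadcast hierarchy).** *Let $\beta\ge1$ and $m\ge1000$. Let $M$ have broadcast depth at most $\beta$, any read depth, and $G=T=0$. If $M$ computes $\mathsf{LPP}_{\beta+1}$ on a uniform input with probability greater than $\frac12+2^{-m/500}$, then $\mathrm{RB}(M)>m/1000$.*

*Proof idea.* After $\beta$ of the steps above, no generation is left, and nothing depends on the bits $b_0$ (Section D). □

The upper bound $O((\beta+m)\log n)$ of [RB, Proposition F.6] shows that this is optimal up to a logarithmic factor for fixed $\beta$.

## 5 THE DEPTH LEDGER REVISITED

We adopt the description of DeepSeek-V4.1-Flash and the modelling assumptions in [RB, Section G.1], and set $D=4\cdot5120$ and $p=16$. The model has sources $\{2,8,14,20\}$, fresh-read layers $\{3,9,15,21\}$, sparsity $512$ and reach $G=5087$. The first three reads have $c=2$. The fourth has $c=1$ and produces a pool of $2048$ blocks of $8$ entries. For $\lceil\log n\rceil\le200$, using $2Dp=655360$,
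$$\mathrm{RB}\le3\cdot512\,(232+2\cdot655360)+512\,(232+655360)+2048\,(232+8\cdot655360)<1.31\cdot10^{10}.$$

Take $\beta=\rho=4$, $a=5088$ and $m=1.31\cdot10^{13}$. By (2.1), $n\le6am^4<10^{57}$, which is consistent with $\lceil\log n\rceil\le200$. On this instance no weights give more than a negligible advantage, although five layers of logarithmic size are always correct. The corresponding instances in [RB] have more than $10^{100000}$ tokens. Both lengths are far beyond deployed contexts.

The pre-trained checkpoint has read depth 8, the same sources, and bandwidth below $3.7\cdot10^9$. Its additional reads all lie above the second source. By Theorem 3.2, it fails on the same five-read task.

## 6 DISCUSSION

Theorem 3.1 answers the question of [RB] for each fixed number of generations. It does not give one exponent that works for all $\beta$ at once. That stronger statement would include a depth-independent exponent for standard transformers, and we leave it open. Our solver also uses $\beta$ generations, where that of [RB, Theorem 3.2] uses one. We do not know whether a task solvable with one generation can achieve the exponent $1/\beta$. Finally, as in [RB], partial sums are exact and selections are reused only within a generation.

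**Takeaway.** On chased path parity:

- read depth decides whether a model with $\beta$ generations can be small;
- broadcast depth decides how large the model must be when a read is missing;
- the position of a read matters, since reads above the second KV source do not replace one below it.

## A SUMMARIES AND READERS

Fix a model $M$, and write $\mathrm{RB}=\mathrm{RB}(M)$. If $M$ samples tokens, fix its random seed. A bound on the success probability for every seed implies the same bound on average.

**Summaries.** Take a fresh-read layer $\ell$, a position $i$, a possible value $h$ of $h_i^{(\ell-1)}$, and an interval $J$. Consider the entries and pool blocks whose last position lies in $J\cap[1,i]$. The *summary* $\Pi_\ell(i,h,J)$ is their contribution to the read. For a dense layer it consists of the exact partial numerators and denominators. For a layer of type (a) it consists of the local top lists, with positions, scores and the source states of everything listed.

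The lower bounds use three properties of summaries.

- **(P1)** $\Pi_\ell(i,h,J)$ is determined by its arguments and the states $h_j^{(\sigma(\ell))}$ with $\min J-c_{\max}<j\le\min\{i,\max J\}$. For $J\subseteq[1,n]$ it has a code of $B_\ell$ bits.
- **(P2)** For fixed $\ell,i,h$, the summaries of two adjacent intervals determine the summary of their union.
- **(P3)** $h_i^{(\ell)}$ is determined by the tokens and the states below layer $\ell$ at the positions $(i-w,i]$, together with the summaries $\Pi_{\ell'}(i,h_i^{(\ell'-1)},[1,i])$ of the fresh-read layers $\ell'\le\ell$.

The code lengths in (P1) are those that define $B_\ell$. Property (P2) holds because exact sums add and top lists merge. For (P3), a layer of type (b) or (c) attends only to entries listed by an earlier layer of type (a) with the same source, whose summary contains their source states. A joint softmax adds local terms to the global ones. Together, (P1) and (P3) give causality: the states at positions up to $y$ depend only on the first $y$ tokens.

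**Readers.** A *reader at $y$* is a deterministic procedure that accesses the first $y$ tokens only through summaries. It has a fixed sequence of rounds, each a fixed list of pairs $(\ell,i)$. For each pair it chooses a state $h$, depending on the answers of earlier rounds, and receives $\Pi_\ell(i,h,[1,y])$. It finally outputs a number in $[-1,1]$.

The *cost* of a reader is the sum of $B_\ell$ over its pairs. It has *height at most $\lambda$* if all its pairs have $\ell\le\lambda$. Let $\rho(\lambda)$ be the number of fresh-read layers $\ell\le\lambda$. Let $\mathrm{src}(\lambda)$ be the largest KV source of these layers, or $0$ if there are none.

**Lemma A.1 (Simulating a block).** *Let $y<y'$, and suppose that the positions $(y-G,y]$ are blank.*

*(i) Let $y'\le n$ and $\lambda\le L$, and fix the tokens in $(y,y']$. Some reader at $y$, of height at most $\lambda$, with $\rho(\lambda)$ rounds and cost at most $(y'-y+G)\mathrm{RB}$, determines $h_j^{(\ell)}$ for all $\ell\le\lambda$ and $y+1-c_{\max}<j\le y'$.*

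*(ii) If $y=n-1$, some reader at $y$ of cost at most $(T+1+G)\mathrm{RB}$ determines the answer of $M$.*

*Proof.* The reader computes layer $\ell$ on the interval
$$I_\ell:=\big(y+1-c_{\max}-(L-\ell)(w-1),\ y'\big].$$
These intervals shrink as $\ell$ grows, and the tokens of $I_0=(y-G,y']$ are known. The window of every $i\in I_\ell$ lies in $I_{\ell-1}$.

At a fresh-read layer $\ell$, the reader asks for $\Pi_\ell(i,h_i^{(\ell-1)},[1,y])$ for all $i\in I_\ell$ in one round. It computes the summary of $(y,y']$ itself, since by (P1) this needs only source states on $I_{\sigma(\ell)}$. Properties (P2) and (P3) then give layer $\ell$ on $I_\ell$. Other layers need no questions. As $|I_\ell|\le y'-y+G$, part (i) follows.

For (ii), take $y'=n+T$ and ask the same questions one position at a time, from left to right. The token at $n$ is fixed, and every later token is known once the preceding position is complete. □

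For a forest with $t$ levels, define the heights
$$\lambda_t:=L,\qquad\lambda_{s-1}:=\mathrm{src}(\lambda_s)\quad(s=t,\dots,0).$$

**Lemma A.2 (Counting sources and reads).** *Let $-1\le s<t$ and suppose $\rho(\lambda_s)\ge1$. Then*
$$\lambda_{t-1}>\dots>\lambda_s>\mathrm{src}(\lambda_s)$$
*are $t-s+1$ distinct KV sources, and $M$ has read depth at least $\rho(\lambda_s)+t-s$.*

*Proof.* Since $\mathrm{src}(\lambda)\le\lambda$, we have $\rho(\lambda_j)\ge1$ for all $s\le j\le t$. For each such $j$, some fresh-read layer has source $\mathrm{src}(\lambda_j)$ and lies in $(\mathrm{src}(\lambda_j),\lambda_j]$. This gives the sources. The intervals for $j>s$ are disjoint and lie above $\lambda_s$, which gives the reads. □

## B REMOVING ONE GENERATION

Let $n_s$ be the number of positions before $E_s$ for $s<t$, and let $n_t=n-1$. Then $n_{s+1}-n_s=N_s+a-1$. For $S\subseteq V_s$ put
$$\chi_S:=(-1)^{\sum_{u\in S}b_s(u)},$$
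which is a function of the first $n_s$ tokens. Call $S$ *balanced* if $N_s/4\le|S|\le3N_s/4$.

We say that *level $s$ is hard* if
$$|\mathbb E[R\,\chi_S]|\le2^{-N_s/64}$$
for every balanced $S\subseteq V_s$ and every reader $R$ at $n_s$ of height at most $\lambda_s$, with at most $\rho(\lambda_s)$ rounds and cost at most $3N_s\mathrm{RB}$. Expectations are over uniform inputs.

**Lemma B.1.** *Assume $G<a$ and $\mathrm{RB}\le m/1000$. Let $0\le s<t$ for $\mathsf{CPP}$, or $1\le s<t$ for $\mathsf{LPP}$, and suppose that level $s$ is hard. Let $R$ be a reader at $n_{s+1}$ of height at most $\lambda_{s+1}$ and cost at most $3N_{s+1}\mathrm{RB}$, with any number of rounds. Then every balanced $S\subseteq V_{s+1}$ satisfies*
$$|\mathbb E[R\,\chi_S]|\le2^{-N_s/1000}.$$
*In particular, level $s+1$ is hard.*

*Proof.* Write $N=N_s$, so that $N\ge2am\ge2000$. Let $X$ be the first $n_s$ tokens and let $f=f_{s+1}$. These are independent and together determine the first $n_{s+1}$ tokens. Moreover,
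$$\chi_S(X,f)=\chi_{f^{-1}(S)}(X).$$

**Step 1: split the transcript.** For each question of $R$, record the *left* summary, of $[1,n_s]$, and the *right* summary, of $(n_s,n_{s+1}]$. The record has a fixed length of at most $6N_{s+1}\mathrm{RB}\le0.006N$ bits. By (P2), a record $\tau$ determines all questions of $R$ and its output $R_\tau$.

Fix a record $\tau$ that occurs on some input, and with it the questions. Let $\alpha_\tau$ indicate that the left summaries for these questions are as in $\tau$. Let $\gamma_\tau$ indicate the same for the right summaries. By induction on the rounds, an input has record $\tau$ exactly when $\alpha_\tau\gamma_\tau=1$. By causality, $\alpha_\tau$ depends only on $X$.

**Step 2: remove the left side.** We have
$$\mathbb E[R\chi_S]=\sum_\tau R_\tau\,\mathbb E_X\Big[\alpha_\tau(X)\,\mathbb E_f\big[\gamma_\tau(X,f)\chi_{f^{-1}(S)}(X)\big]\Big].$$
Let $f'$ be an independent copy of $f$, and let $S'=f^{-1}(S)\,\triangle\,f'^{-1}(S)$. Cauchy–Schwarz in $X$ and $|R_\tau\alpha_\tau|\le1$ give
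$$|\mathbb E[R\chi_S]|\le\sum_\tau\Big(\mathbb E_{f,f'}\,\mathbb E_X\big[\gamma_\tau(X,f)\,\gamma_\tau(X,f')\,\chi_{S'}(X)\big]\Big)^{1/2}.\tag{B.1}$$

**Step 3: what remains is a lower reader.** Fix $\tau$, $f$ and $f'$. Every layer that $R$ asks about has source at most $\lambda_s$. By (P1), $\gamma_\tau(X,f)$ is therefore determined by the states of layers at most $\lambda_s$ at the positions $(n_s+1-c_{\max},n_{s+1}]$. Lemma A.1(i) shows that it is the output of a reader at $n_s$ of height at most $\lambda_s$ with $\rho(\lambda_s)$ rounds.

Run the readers for $f$ and $f'$ in parallel and multiply their outputs. This keeps the height and the number of rounds, and costs at most $2(N+2a)\mathrm{RB}\le3N\,\mathrm{RB}$. Since level $s$ is hard, the expectation over $X$ in (B.1) is at most $2^{-N/64}$ whenever $S'$ is balanced.

**Step 4: balance is preserved.** The sets $U=f^{-1}(S)$ and $U'=f'^{-1}(S)$ are independent uniform subsets of $V_s$ of size $\theta N$, where $\theta=|S|/N_{s+1}$. Complementing both does not change $S'$, so we may assume $\frac14\le\theta\le\frac12$.

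Now $|S'|=2Z$, where $Z=|U'\setminus U|$ is hypergeometric with at most $N/2$ draws. Its mean is $\theta(1-\theta)N\in[3N/16,N/4]$. If $S'$ is not balanced, then $|Z-\mathbb EZ|>N/16$. By Hoeffding's (1963) inequality for sampling without replacement, this has probability at most
$$2\exp\Big(-\frac{2(N/16)^2}{N/2}\Big)=2e^{-N/64}\le2^{-N/64}.$$

**Step 5: count.** Substituting into (B.1),
$$|\mathbb E[R\chi_S]|\le2^{0.006N}\big(2\cdot2^{-N/64}\big)^{1/2}\le2^{-N/1000},$$
because $1/128-0.006>0.0018$ and $N\ge2000$. Finally, $N/1000=mN_{s+1}/1000\ge N_{s+1}/64$, so level $s+1$ is hard. □

## C PROOF OF LEMMA 3.4

Call the entry $g_{u,j}(v)$ the *cell* $(u,j,v)$. It is a *pointer cell* if $j<r$ and a *bit cell* if $j=r$. Let $P_j$ be the player who holds the tables of index $j$.

We reveal information about a uniform input in stages. Each stage partitions the current set of inputs of one player and reveals the part that contains the true input. Conditioned on everything revealed, the input is thus uniform on a rectangle $X_A\times X_B$.

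Some pointer cells will be marked as *pinned*, and these are constant on the rectangle. A player's set $X$ is *dense* if
$$\Pr_{x\in X}[x_K=\xi]\le(2/m)^{|K|}$$
for every set $K$ of that player's unpinned pointer cells and every assignment $\xi$.

**Step 1: three operations and a potential.** Let $\Omega_A$ and $\Omega_B$ be the sets of all inputs of each player that agree with the pinned values. Let $F$ be the number of cells pinned so far by restorations, which are defined below. Put
$$\Phi:=2^F\cdot\frac{|\Omega_A|}{|X_A|}\cdot\frac{|\Omega_B|}{|X_B|}.$$
Each of the three factors is at least $1$, and initially $\Phi=1$. Below, $\Phi'$ is the value after an operation, and expectations are conditioned on the past.

- *Revealing a message of $c$ bits.* A part $X'\subseteq X$ has probability $|X'|/|X|$ and multiplies $\Phi$ by $|X|/|X'|$. There are at most $2^c$ parts, so $\mathbb E\Phi'\le2^c\Phi$ and $\mathbb E\sqrt{\Phi'}\le2^{c/2}\sqrt\Phi$.
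- *Revealing and pinning $c$ given unpinned pointer cells.* There are at most $m^c$ parts, and $|\Omega_A||\Omega_B|$ is divided by $m^c$. Hence $\mathbb E\sqrt{\Phi'}\le\sqrt\Phi$.
- *Restoring density.* Start with $Y=X$. Choose an inclusion-maximal set $K$ of unpinned pointer cells that has an assignment $\xi$ with $\Pr_{x\in Y}[x_K=\xi]\ge(2/m)^{|K|}$; the empty set qualifies. Make $X'=\{x\in Y:x_K=\xi\}$ a part, on which $K$ becomes pinned. Remove $X'$ from $Y$, and repeat until $Y$ is empty.

By maximality, every part of a restoration is dense. On the part $X'$,
$$\Phi'=\Phi\,(2/m)^{|K|}\,\frac{|X|}{|X'|}\le\Phi\,\frac{|X|}{|Y|}.$$
Let $1=y_1>y_2>\cdots$ be the successive values of $|Y|/|X|$, ending in $0$. Then
$$\mathbb E\sqrt{\Phi'/\Phi}\le\sum_i(y_i-y_{i+1})\,y_i^{-1/2}\le\int_0^1y^{-1/2}\,dy=2.$$

**Step 2: the order of revealing.** At first every $u\in S$ is *live*. In each round $j=1,\dots,r-2$ we do the following.

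1. Reveal the round-$j$ message of $P_{j+1}$, and restore the density of that player's set.
2. For all $u\in S$, reveal and pin the cell $(u,j,v_{u,j-1})$ unless it is already pinned. This makes $v_{u,j}$ known. A live $u$ is *lost*, and ceases to be live, if the cell $(u,j+1,v_{u,j})$ is pinned.
3. Reveal the round-$j$ message of $P_j$.

In round $r-1$ we reveal only the message of $P_r$, and stop.

The following invariant holds at the start of each round $j\le r-1$:

> The values $v_{u,j-1}$ for $u\in S$ are known, the set of $P_j$ is dense, and the cell $(u,j,v_{u,j-1})$ is unpinned for every live $u$.

It holds for $j=1$. It passes to $j+1$ because item 1 makes the set of $P_{j+1}$ dense, while items 2 and 3 change only the set and the pins of $P_j$. Item 1 does not touch $P_j$, so the invariant of round $j$ still holds just before item 2. For the same reason, the invariant of round $r-1$ holds when we stop.

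From now on, $\Phi$ and $F$ denote the final values. Step 1 gives $\mathbb E\sqrt\Phi\le2^{C/2+r}$. With $\Lambda:=C+2r+2|S|$, Markov's inequality yields
$$\Pr[\Phi>2^\Lambda]\le2^{-|S|}.\tag{C.1}$$

**Step 3: few chases are lost.** Condition on the past just before item 2 of round $j$. Let $F_{j,u}$ be the number of pinned cells of $g_{u,j+1}$, and let $F_j=\sum_uF_{j,u}$. Let $W_j$ be the number of chases lost in this round.

By the invariant, a set $U$ of live chases is entirely lost with probability at most $\prod_{u\in U}(2F_{j,u}/m)$. Since $2^{W_j}$ counts the sets $U$ that are entirely lost,
$$\mathbb E\big[2^{W_j}\mid\text{past}\big]\le\prod_u(1+2F_{j,u}/m)\le e^{2F_j/m}\le2^{3F_j/m}.$$
Writing $W=\sum_jW_j$ and conditioning round by round, we get $\mathbb E\,2^{W-3\sum_jF_j/m}\le1$.

The cells counted by $F_j$ were all pinned by restorations, because item 2 has not yet reached the tables of index $j+1$. Different $j$ count different tables. Hence $\sum_jF_j\le F\le\log\Phi$, and
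$$\mathbb E\big[2^W\,\mathbf 1\{\Phi\le2^\Lambda\}\big]\le2^{3\Lambda/m}.\tag{C.2}$$

**Step 4: live chases have small bias.** Condition on the final stage, and let $\mu=|S|-W$ be the number of live chases. Let $x$ be the input of $P_{r-1}$, and let $z$ be the vector of bit cells, which $P_r$ holds. They are independent. The only unrevealed message is a function of $x$, so $o=o(x)$. Each address $v_u(x):=v_{u,r-1}$, for $u\in S$, is also a function of $x$. The conditional correlation is therefore $\mathbb E\,\varphi(z)$, where
$$\varphi(z):=\mathbb E_x\Big[o(x)\,(-1)^{\sum_{u\in S}z(u,v_u(x))}\Big].$$

No bit cell is pinned, so each value of $z$ has at most $\Phi$ times its uniform probability. Let $q=2\lfloor m/16\rfloor$, an even integer with $m/9\le q\le m/8$. For a uniform vector $z^*$,
$$|\mathbb E\,\varphi(z)|^q\le\mathbb E\,\varphi(z)^q\le\Phi\cdot\mathbb E\,\varphi(z^*)^q.$$

Expand the last power using independent copies $x^1,\dots,x^q$ of $x$. The average over $z^*$ vanishes unless, for every $u\in S$, each value occurs an even number of times in $(v_u(x^1),\dots,v_u(x^q))$. In that case it has absolute value at most $1$.

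At most $(q-1)!!\,m^{q/2}\le(qm/2)^{q/2}$ sequences in $[m]^q$ have this property. By the invariant, any prescribed addresses of the $\mu$ live chases in all $q$ copies have probability at most $(2/m)^{q\mu}$. Hence
$$\mathbb E\,\varphi(z^*)^q\le(qm/2)^{q\mu/2}(2/m)^{q\mu}=(2q/m)^{q\mu/2}\le2^{-q\mu}.$$
So the conditional correlation has absolute value at most $\Phi^{9/m}\,2^{W-|S|}$.

**Step 5: conclusion.** Use this bound when $\Phi\le2^\Lambda$, and the bound $1$ otherwise. By (C.1) and (C.2), the correlation has absolute value at most
$$2^{-|S|}+2^{-|S|+9\Lambda/m+3\Lambda/m}\le2^{1-|S|+12\Lambda/m}.\qquad\square$$

## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Theorems 3.1(b) and 3.2

Let $t=\beta-1$, and suppose that $\mathrm{RB}\le m/1000$.

**Step 1: the lowest layers.** We claim that
$$\rho(\lambda_{-1})=0\qquad\text{and}\qquad\rho(\lambda_0)\le r-1.\tag{D.1}$$
If $\rho(\lambda_{-1})\ge1$, Lemma A.2 gives $\beta+1$ sources, which is impossible.

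The second claim is trivial if $\rho(\lambda_0)=0$. Otherwise Lemma A.2 gives $\beta$ sources. Then $M$ has broadcast depth exactly $\beta$, and $\lambda_0$ is its second-lowest source. This proves the claim under the hypotheses of Theorem 3.2. Under those of Theorem 3.1(b), the same lemma gives $\rho(\lambda_0)\le\rho-t=r-1$.

**Step 2: level 0 is hard.** Let $R$ be a reader at $n_0$ as in the definition of hardness, and let $S\subseteq V_0$ be balanced. Let $y$ be the last position before the even block.

By causality, Alice can compute every summary of $[1,y]$ from the odd tables. All layers that $R$ asks about have source at most $\lambda_{-1}$. Apply Lemma A.1(i) to $(y,n_0]$ with height $\lambda_{-1}$. By (D.1) the resulting reader asks no questions. So Bob can compute the required summaries of $(y,n_0]$ from the even tables alone.

In each round of $R$, both players know the questions, send their summaries simultaneously, and merge them by (P2). This protocol has at most $r-1$ rounds, and we add empty rounds if there are fewer. It sends at most $6N_0\mathrm{RB}\le0.006\,mN_0$ bits. Lemma 3.4, with $r\le m$, $m\ge1000$ and $|S|\ge N_0/4$, gives
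$$|\mathbb E[R\chi_S]|\le2^{1-|S|+0.072N_0+24+0.024|S|}\le2^{25-0.172N_0}\le2^{-N_0/64},$$
since $N_0\ge2000$.

**Step 3: climb the forest.** By Lemma B.1 and induction, level $t-1$ is hard. Treat any answer of $M$ that is not a bit as $0$, which can only increase its success probability. By Lemma A.1(ii), the sign $(-1)^{\text{answer}}$ is the output of a reader $R$ at $n_t$ of cost at most $a\,\mathrm{RB}\le3N_t\mathrm{RB}$.

The set $S=\{1,\dots,a\}\subseteq V_t$ is balanced, and $\chi_S$ is the sign of the correct answer. Lemma B.1 allows any number of rounds for $R$, so
$$|\mathbb E[R\chi_S]|\le2^{-N_{t-1}/1000}=2^{-am/500}.$$
The success probability is $\frac12+\frac12\mathbb E[R\chi_S]$, which contradicts the hypothesis. Thus $\mathrm{RB}>m/1000$, and (2.1) gives the bound in terms of $n$. □

### D.2 Proof of Theorem 4.1

Here $t=\beta+1$ and $a=1$. Suppose that $\mathrm{RB}\le m/1000$. If $\rho(\lambda_1)\ge1$, Lemma A.2 gives $\beta+1$ sources. So $\rho(\lambda_1)=0$, and every reader of height at most $\lambda_1$ is a constant.

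For a balanced $S\subseteq V_1$, the set $f_1^{-1}(S)$ is nonempty. The bits $b_0$ are uniform and independent of $f_1$, so $\mathbb E\chi_S=0$. Hence level 1 is hard. Step 3 of Section D.1, started from level 1, bounds the success probability by $\frac12+2^{-m/500}$. □

## E CONSTRUCTIONS

Let $Q=\lceil\log n\rceil$ and $p=4Q$, and note that $n\ge1000$. The following head is a variant of [RB, Lemma F.1].

**Lemma E.1 (Summing over a label).** *Suppose that the source state of each position $j$ determines a label $\kappa_j$ and a content $\nu_j$, both in $\{0,\dots,n\}$. Suppose that position $i$ knows a target $\pi\in[n]$ and the number $\mu\ge1$ of positions $j\le i$ with label $\pi$. Then one dense head with $d=3$ lets it compute the sum of their contents exactly.*

*Proof.* Use keys $(\kappa_j,\kappa_j^2,1)$, values $\nu_j/2^Q$ and the query $(p+1)(2\pi,-1,-\pi^2)$. The score of $j$ is $-(p+1)(\kappa_j-\pi)^2$. The scores and the coordinates of keys and queries are integers of absolute value at most $(p+1)n^2<2^p$, so they are not rounded.

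Matching positions have weight $1$. Every other weight is at most $e^{-p-1}<2^{-p-1}$ and rounds to $0$. The output is therefore within $2^{-p}$ of the required sum divided by $\mu2^Q$, a number in $[0,1]$. Since $\mu2^{Q-p}<\frac12$, multiplying by $\mu2^Q$ and rounding to an integer recovers the sum. □

Below, unspecified labels and contents are $0$. Positions without a target use the zero query and ignore the result.

**Proof of Theorem 3.1(a).** Let $t=\beta-1$.

*Chasing.* Layers $1,\dots,r$ have source $0$. Each table token has its position as its label and its entry as its content. In layer $j$, the position of $u$ in $E_0$ holds $v_{u,j-1}$, targets the cell $(u,j,v_{u,j-1})$, and stores $v_{u,j}$. After layer $r$ it holds $b_0(u)$.

*Aggregating.* For $1\le s\le t$, layer $r+s$ has source $r+s-1$, and the position of $u$ in $E_{s-1}$ has content $b_{s-1}(u)$.

- For $s<t$, its label is $f_s(u)$. The position of $v$ in $E_s$ targets $v$, with $\mu=m$, and stores the parity $b_s(v)$ of the sum.
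- For $s=t$, its label is $1$ if $f_t(u)\le a$. The last position targets $1$, with $\mu=am$, and outputs the parity of the sum.

There are $r+t=\rho+1$ layers, with the $\beta$ sources $0,r,\dots,r+t-1$. A state holds only its token, its position, one register and a head output. □

**Proof of Theorem 3.1(c).** We skip the last lookup by fetching the whole bit table in advance, a device also noted by Mao et al. (2025).

Cut each bit table into $J=\lceil m/\lfloor\log n\rfloor\rceil$ chunks of at most $\lfloor\log n\rfloor$ cells. Add $J$ heads to the first $r-1$ layers, spread evenly. For these heads, the label of a bit cell is the first position of its chunk. Its content is its bit times $2^i$, where $i\ge0$ is its offset in the chunk. By Lemma E.1, the position of $u$ in $E_0$ fetches one chunk of $g_{u,r}$ with each added head, and stores it.

After layer $r-1$ this position knows both $g_{u,r}$ and $v_{u,r-1}$, and hence $b_0(u)$. The $t$ aggregation layers follow, each one layer earlier than before. The model has $\rho$ layers, $\beta$ sources and $\rho+J$ heads in total. Its read bandwidth is
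$$(\rho+J)\cdot4(17Q+4)=O(m+\rho\log n).$$

If every layer is instead charged for the largest number of heads, as in [RB], the bandwidth is $O(\beta m+\rho\log n)$, because $\rho/(r-1)\le\beta$. □
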